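\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title[Attracting cycles of New Q-Newton's method]{New Q-Newton's method can have infinitely many attracting cycles on a cubic polynomial}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
New Q-Newton's method looks for a root of a complex polynomial $p$ by minimising $|p|^2$. With Backtracking line search, it is known to find a root of a generic polynomial from almost every initial point. We show that the original method, without line search, already fails in degree $3$. For every choice of hyperparameters and every $d\geq 3$, there is a non-empty open set of monic polynomials of degree $d$ in which a Baire generic polynomial gives infinitely many attracting cycles. In comparison, Newton's method has at most $d-2$ attracting cycles besides the roots. The degree cannot be lowered: if the first two hyperparameters are non-negative and $p$ is quadratic with distinct roots, then every initial point off the bisector of the roots converges to the nearer root. The main step is to construct a homoclinic tangency of a saddle point of $|p|^2$.
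\end{abstract}

\maketitle

\section{Introduction}

Newton's method for minimising a cost function is fast near a non-degenerate minimum, but it is attracted just as strongly by saddle points. Truong, To, H.-T. Nguyen, T. H. Nguyen, H. P. Nguyen and Helmy \cite{NQN} proposed New Q-Newton's method to remove this defect. For a $C^3$ Morse function, random hyperparameters and a random initial point, they show that if the iterates converge, then they converge quadratically to a local minimum \cite[Corollary 1.2]{NQN}. Whether the iterates converge is left open there and in \cite{truong2021, truong2022}.

For arbitrary cost functions one should not expect convergence, since Newton's method can fail even on convex functions. The main application in \cite{NQN}, however, is to a much more rigid class: to find a root of $p$, one minimises $f=|p|^2$ on $\mathbb{C}=\mathbb{R}^2$. For a generic polynomial, $f$ is Morse, has compact sublevels, and has no local minima other than the roots. In the root finding experiments of \cite{NQN}, the method succeeded every time without line search. The global convergence theorem \cite[Theorem 3.5]{NQN}, on the other hand, uses a line search. In this paper we determine in which degrees the line search can be dropped.

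We recall the method in dimension $2$. For a symmetric matrix $A$, let $|A|=(A^2)^{1/2}$.

\medskip
{\bf New Q-Newton's method.} Fix $\alpha>0$ and distinct real numbers $\delta_0,\delta_1,\delta_2$. A critical point of $f$ is left fixed. At any other point $z_n$, take the smallest $j$ for which
\[
A_n=\nabla^2f(z_n)+\delta_j\|\nabla f(z_n)\|^{1+\alpha}Id
\]
is invertible, and put $z_{n+1}=z_n-|A_n|^{-1}\nabla f(z_n)$.
\medskip

An \emph{attracting cycle} is a periodic orbit, of period $\ell>1$, near which the iteration map is smooth and at which the derivative of the $\ell$-th iterate has spectral radius less than $1$. It attracts an open set of initial points, none of which leads to a root. Our main result is the following.

\begin{theorem}\label{TheoremMain}
Let $d\geq 3$ and $0<\theta<1$, and let the hyperparameters $\alpha,\delta_0,\delta_1,\delta_2$ be arbitrary. There is a non-empty open set $\mathcal{U}$ of monic complex polynomials of degree $d$, with roots in the unit disc, which has the following properties.

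1) For every $p\in\mathcal{U}$, the function $f=|p|^2$ is Morse, and New Q-Newton's method applied to $f$ has an attracting cycle.

2) For $p$ in a dense $G_\delta$ subset of $\mathcal{U}$, it has infinitely many attracting cycles.

3) The cycles in 1) and 2) can be chosen so that a proportion at least $1-\theta$ of the points of each lies within distance $\theta R$ of a saddle point of $f$. Here $R$ is the distance from this saddle point to the nearest root of $p$.
\end{theorem}

By part 3), an open set of orbits keeps returning to a small neighbourhood of a saddle point and spends most of its time there, without converging. The next result shows that Theorem \ref{TheoremMain} does not extend to $d=2$.

\begin{theorem}\label{TheoremQuadratic}
Assume that $\delta_0,\delta_1\geq 0$, and let $p$ be a quadratic polynomial with distinct roots. If $z_0$ is strictly closer to one root than to the other, then New Q-Newton's method applied to $|p|^2$ converges to that root.
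\end{theorem}

Following Smale \cite{smale}, a root finding method is \emph{generally convergent} in degree $d$ if it converges to a root for an open dense set of pairs $(p,z_0)$, where $p$ is monic of degree $d$. Since the cycles in Theorem \ref{TheoremMain} persist under perturbation of $p$, we obtain:

\begin{corollary}
For every choice of hyperparameters, New Q-Newton's method is not generally convergent in any degree $d\geq 3$. If $\delta_0,\delta_1\geq 0$, then it is generally convergent in degree $2$.
\end{corollary}

{\bf New contribution in this paper:} The source of the cycles is the family
\begin{equation}\label{EqFamily}
p_\kappa(z)=z^2-1-\kappa z^3,\qquad \kappa=a+i\beta a^2,
\end{equation}
with $a>0$ small and $\beta$ close to $2.025$. The origin is a saddle point of $|p_\kappa|^2$. Its unstable curve is thrown out to a distance of order $1/a$, comes back near $i$, is folded and thrown out again, and then lands tangentially on the stable curve. We compute this excursion explicitly in the limit $a\to 0$. Newhouse's theorem on infinitely many attracting cycles does not apply to this tangency, because the derivative of the iteration map at a saddle point is singular. We show that the return maps near the tangency are nevertheless embeddings, and apply the theorem to them.

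{\bf The role of the hyperparameters:} The construction is first carried out for $\delta_0=0$, a value which occurs in the experiments of \cite{NQN}. In that case the method commutes with similarities of the plane, so the size of the roots does not matter. For $\delta_0\neq 0$, we shrink the roots until the term containing $\delta_0$ is a small perturbation. Hence $\mathcal{U}$ depends on the hyperparameters.

\begin{remark}
Theorem \ref{TheoremMain} is consistent with the results of \cite{NQN}, which either assume convergence or use a line search. It is a qualitative statement: we give no lower bound on the size of $\mathcal{U}$ or of the basins of the cycles.
\end{remark}

The paper is organised as follows. Section 2 reviews related work and states the results from dynamics that we use. Section 3 contains the proofs. Section 4 gives two further examples and some open questions.

\section{Overview of the literature}

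\subsection{Brief review of general convergence of root finding methods}

For a quadratic polynomial with distinct roots, Newton's map $z-p(z)/p'(z)$ converges off the bisector of the roots, by a theorem of Schr\"oder and Cayley. For cubics it can have an attracting cycle \cite{CGS, smale}. Each such cycle attracts a zero of $p''$, so there are at most $d-2$ of them in degree $d$, see \cite[Proposition 2.2]{RSS}. More generally, by Fatou's theorem, a rational map of one complex variable has only finitely many attracting cycles.

McMullen \cite{mcmullen} proved that an iteration which is rational in $z$ and in the coefficients of $p$ can be generally convergent in degree $3$, but not in any degree $d\geq 4$. Shub and Smale \cite{shub-smale} showed that this obstruction disappears once complex conjugation is allowed. New Q-Newton's method uses conjugation, so McMullen's theorem does not apply to it. Failure of general convergence was shown more recently for the Weierstrass method \cite{RSS} and for the Ehrlich--Aberth method \cite{GSS}. As in those papers, we pass from one degree to all higher degrees by a perturbation argument.

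\subsection{Brief review of New Q-Newton's method}

For $\delta_0=0$ and an invertible Hessian, the update is the saddle-free Newton step $-|\nabla^2f|^{-1}\nabla f$ of \cite{dauphin}. Variants with global guarantees add a line search \cite{truong2021, truong2022}, a line search and noise \cite{paternain}, or a regularisation and negative curvature steps \cite{simpson-becker}. For the version with line search, the analogue of Theorem \ref{TheoremQuadratic} is due to Forn\ae ss, Hu, Truong and Watanabe \cite{FHTW}. Our proof cannot use descent of $f$, which fails without line search. We are not aware of an earlier example of an attracting cycle of New Q-Newton's method for a cost function $|p|^2$.

\subsection{Brief review of homoclinic tangencies}\label{SubsectionTangency}

Let $F_\mu$ be a smooth family of planar maps with a fixed point whose eigenvalues satisfy $|\lambda_s|<1<|\lambda_u|$. We allow $\lambda_s=0$. The fixed point has local stable and unstable curves $W^s_{loc}$ and $W^u_{loc}$, see \cite{ruelle}. They can be obtained from the implicit function theorem in the spaces of bounded forward and backward sequences, without inverting $F_\mu$. In particular, they depend smoothly on $\mu$, they are real analytic jointly with $\mu$ if the family is, and they vary continuously with the family in the $C^\infty$ topology.

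Choose coordinates $(u,s)$, depending on $\mu\in\mathbb{R}$, in which $W^u_{loc}=\{s=0\}$ and $W^s_{loc}=\{u=0\}$. Suppose that $F_{\mu_0}^k$ sends a point $(u_*,0)$, with $u_*\neq0$, into $W^s_{loc}$. Let $\tau(u,\mu)$ be the first coordinate of $F^k_\mu(u,0)$. The family has a \emph{non-degenerate homoclinic tangency} at $\mu_0$ if
\begin{equation}\label{EqTangency}
\tau=\tau_u=0,\qquad \tau_{uu}\neq0,\qquad \tau_\mu\neq0\qquad\text{at }(u_*,\mu_0).
\end{equation}
The \emph{homoclinic orbit} consists of the forward orbit of $(u_*,0)$ and its backward orbit in $W^u_{loc}$. Conditions (\ref{EqTangency}) are preserved if $\tau$ is multiplied by a non-vanishing function, or if $u$ is reparametrised in a way depending on $\mu$. Hence $(u_*,0)$ and its image can be moved along the homoclinic orbit as close to the fixed point as we wish.

\begin{theorem}[Newhouse \cite{newhouse}, Robinson \cite{robinson}; see also \cite{palis-takens}]\label{TheoremNewhouse}
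Let $H_c$ be a smooth one-parameter family of embeddings of a planar domain into the plane. Assume that at $c_0$ it has a non-degenerate homoclinic tangency of a saddle fixed point at which $|\det DH_{c_0}|<1$. Then arbitrarily close to $c_0$ there is an open interval in which, for a residual set of $c$, the map $H_c$ has infinitely many attracting cycles.
\end{theorem}

The references state this for diffeomorphisms of surfaces. The cycles are constructed in an arbitrarily small neighbourhood of the closure of the homoclinic orbit, so only the restriction of the maps to such a neighbourhood is used.

Two more known ideas enter our proof. Lemma \ref{LemmaReturn} adapts the rescaling of return maps to the quadratic family \cite[Chapter 3]{palis-takens} to a saddle with a zero eigenvalue. The stretching of curves near a point where a planar map takes the form $0/0$, which we use near $z=i$, was studied in general by Bischi, Gardini and Mira \cite{BGM}.

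\section{Dynamics of New Q-Newton's method for polynomials: proofs of the main results}

\subsection{The method in complex notation}

Throughout, $z=x+iy$. For $f=|p|^2$ we have
\[
\nabla f=2p\overline{p'},\qquad \nabla^2f\cdot v=2\big(|p'|^2v+p\overline{p''}\,\overline{v}\big).
\]
For $A\geq0$ and $B\in\mathbb{C}$, the symmetric operator $v\mapsto Av+B\overline v$ has eigenvalues $A\pm|B|$. If $A\neq|B|$, its inverse is $v\mapsto(Av-B\overline v)/(A^2-|B|^2)$. If $A<|B|$, its absolute value is $v\mapsto|B|v+A(B/|B|)\overline v$. In particular, $f$ is Morse when $pp'$ has only simple zeros.

Put $D=|p'|^4-|pp''|^2$ and $N=p/p'$. On the set $\{D\neq0\}$ define
\[
F_p(z)=z-|\nabla^2f(z)|^{-1}\nabla f(z).
\]
This is the iteration map when $\delta_0=0$. Using $N'=1-pp''/(p')^2$, we obtain
\begin{align}
F_p&=z-\frac{N\overline{N'}}{2\Re N'-|N'|^2}&&\text{if }D>0,\label{EqConvex}\\
F_p&=z+\frac{G}{-D},\quad G=|p'|^2|p|\,p'\frac{\overline{p''}}{|p''|}-|pp''|\,p\overline{p'}&&\text{if }D<0.\label{EqConcave}
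\end{align}
Where $p'\neq0$, the denominator in (\ref{EqConvex}) equals $D/|p'|^4$. On $\{D\neq0\}$, the map $F_p$ is real analytic in $z$ and in the coefficients of $p$. If $\widetilde p(z)=Cp(\lambda z)$ with $C,\lambda\in\mathbb{C}\setminus\{0\}$, then $F_{\widetilde p}(z)=\lambda^{-1}F_p(\lambda z)$.

\subsection{Quadratic polynomials}

\begin{proof}[Proof of Theorem \ref{TheoremQuadratic}]
A similarity of the plane, or multiplication of $p$ by a constant, only multiplies the $\delta_j$ by a common positive number. So we can assume that $p=z^2-1$ and $\Re z_0>0$. The larger eigenvalue of $\nabla^2f$ is positive, so the method always selects $j\in\{0,1\}$. Put
\[
r=|z|,\qquad \rho=r^2+\tfrac14\delta_j\|\nabla f\|^{1+\alpha}\geq r^2,\qquad b=\rho+r^2.
\]
The modified Hessian is $v\mapsto4(bv+p\overline v)$, and $\nabla f=4p\overline z=4(r^2z-\overline z)$. Hence the next iterate $z^+=x^++iy^+$ is
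\begin{equation}\label{EqQuadratic}
z^+=\begin{cases}
\dfrac{b}{b^2-|p|^2}\big((\rho+1)x+i(\rho-1)y\big)&\text{if }b>|p|,\\[3mm]
z+\lambda\big((\rho+1)x+i(\rho-1)y\big)&\text{if }b<|p|,
\end{cases}
\end{equation}
where $\lambda=|p|/(|p|^2-b^2)$. In particular, the half plane $x>0$ is invariant. We will repeatedly use $|1-r^2|\leq|p|\leq1+r^2$.

{\bf Step 1:} $|z_n|<3$ for infinitely many $n$. If $r\geq3$, then $j=0$ and we are in the first case. Since $b(r^2-1)\geq2r^2(r^2-1)>(r^2+1)^2$,
\[
|z^+|\leq r\,\frac{b^2-b(r^2-1)}{b^2-(r^2+1)^2}<r.
\]
The ratio $|z^+|/r$ is continuous, hence bounded away from $1$ on each compact subset of $\{r\geq3\}$. The claim follows.

{\bf Step 2:} $y_n/x_n\to0$. In the first case $3\rho\geq b+r^2>1$, and $|y|/x$ is multiplied by $|\rho-1|/(\rho+1)<1$. This factor is bounded away from $1$ for $r\leq3$.

In the second case $r^2\leq\rho<1$ and $\lambda(1+\rho)\geq\lambda|p|\geq1$. The factor is now
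\[
\frac{|1-\lambda(1-\rho)|}{1+\lambda(1+\rho)}.
\]
It is at most $1/2$ if $\lambda(1-\rho)\leq2$. This covers $\rho\leq1/5$, because then $b\leq|p|/2$ and $\lambda(1-\rho)\leq\lambda|p|\leq4/3$. If $\lambda(1-\rho)>2$, then $\rho>1/5$ and the factor is at most $(1-\rho)/(1+\rho)<2/3$. Together with Step 1, this proves the claim.

{\bf Step 3:} $z_n\to1$. In the second case $x^+\geq2x$. In the first case $b^2-|p|^2\leq(\rho+1)(b+r^2-1)$, so that
\[
x^+\geq\frac{bx}{b+r^2-1},
\]
with equality on the real axis. Therefore, for some constant $c>0$,
\[
x^+\geq\big(1+c(1-r)\big)x\quad\text{if }r<1,\qquad x^+\geq\frac{2r^2x}{3r^2-1}\geq\frac xr\quad\text{if }r\geq1.
\]
Let $0<\epsilon<1$. For large $n$ we have $x_n/|z_n|>1-\epsilon$. As long as $|z_n|\leq1-\epsilon$, the sequence $x_n$ grows geometrically. So $x_n>(1-\epsilon)^2$ for some large $n$, and this inequality then persists. Thus $\liminf x_n\geq1$.

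On $\{x\geq0.9\}$ we have $4r^4-|p|^2=3r^4-2r^2-1+4x^2\geq 4x^2-4/3>0$. So there $j=0$ and the map is continuous. By the inequality in Step 1, $\{z_n\}$ is bounded. Its cluster set is a compact subset of $[1,\infty)$ which is mapped onto itself. Since $x^+<x$ for real $x>1$, this set is $\{1\}$.
\end{proof}

We record two consequences of (\ref{EqQuadratic}) for the map $Q=F_{z^2-1}$, for which $\rho=r^2$.

(Q1) On $[0,1/\sqrt3)$ we have $Q(x)=x+x(1-x^2)/(1-3x^2)$. This is an expanding bijection onto $[0,\infty)$, and
\[
DQ(x)=\operatorname{diag}\Big(1+\frac{1+3x^4}{(1-3x^2)^2},\ \frac{-4x^4}{(1+x^2)(1-3x^2)}\Big).
\]

(Q2) For $y>0$ with $y\neq1$, we have $Q(iy)=2iy^3/(3y^2+1)$, and $DQ(iy)$ is diagonal with positive entries. If $1<y<5/3$, then $|Q(iy)|<1$, so the orbit of $iy$ tends to $0$ without meeting the singular point $i$.

\subsection{The map near the saddle point}

From now on, $F_\kappa$ denotes the map $F_p$ for $p=p_\kappa=z^2-1-\kappa z^3$.

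\begin{lemma}\label{LemmaLocal}
1) For every $\kappa$ we have $F_\kappa(0)=0$ and $DF_\kappa(0)=\operatorname{diag}(2,0)$.

2) Assume that $\Im\kappa>0$. In a neighbourhood of $0$, which can be chosen locally uniformly in $\kappa$, consider the points lying strictly above $W^u_{loc}$. On this set $F_\kappa$ is injective, has positive Jacobian, and takes values strictly above $W^u_{loc}$. Moreover, every point of $W^s_{loc}\setminus\{0\}$ close to $0$ is mapped into this set.
\end{lemma}

\begin{proof}
Write $3\kappa=k=k_1+ik_2$. Expanding (\ref{EqConcave}) at $0$ gives
\[
F_\kappa(z)=z+\frac{\overline z-\overline k\,\overline z^2/2}{|1-kz|}+2x^3+2iy^3+O(|z|^4)=2x+\frac k2|z|^2+O(|z|^3).
\]
This proves 1). The cubic part of $\Im F_\kappa$ is
\[
-y\Big(\frac34\Re(k^2z^2)+\frac14|kz|^2\Big)+\frac12\Im(kz^2)\Re(kz)+2y^3.
\]
Its coefficient of $x^2y$ is $-(k_1^2-k_2^2/2)+(k_1^2-k_2^2/2)=0$. Therefore
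\[
\det DF_\kappa=2k_2y+O\big(|y||z|+|z|^3\big).
\]
By invariance, $W^u_{loc}$ is a graph $y=k_2x^2/8+O(x^3)$. Above this graph and near $0$, we have $y>0$ and $|z|^2=O(y)$. Hence the Jacobian is positive there.

Now use $(\Re F_\kappa,y)$ as coordinates on a small box around $0$. In these coordinates $W^u_{loc}$ is again a graph, so each curve $\Re F_\kappa=\text{const}$ meets the region above it in an interval. On this interval $\Im F_\kappa$ has derivative $\det DF_\kappa/\partial_x\Re F_\kappa>0$ with respect to $y$, and the lower end of the interval is mapped into the unstable curve. This proves injectivity and the assertion about the image.

Finally, on $W^s_{loc}$ we have $x=O(y^2)$. The image of such a point has real part $O(y^2)$ and imaginary part $k_2y^2/2+O(y^3)$, so it lies strictly above $W^u_{loc}$.
\end{proof}

\subsection{A homoclinic tangency for cubic polynomials}

\begin{theorem}\label{TheoremTangency}
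There are $a_0>0$ and a positive real analytic function $\beta(a)$ on $[0,a_0)$, with $\beta(0)=2.025\ldots$, such that the following hold.

1) For $0<a<a_0$, the family $\beta\mapsto F_{a+i\beta a^2}$ has a non-degenerate homoclinic tangency of the fixed point $0$ at $\beta=\beta(a)$. The homoclinic orbit lies in $\{D\neq0\}$.

2) For all but countably many such $a$, the Jacobian is non-zero at every point of this homoclinic orbit.
\end{theorem}

\begin{proof}
Let $\kappa=a+i\beta a^2$ as in (\ref{EqFamily}). In this proof, $O(a^j)$ means $a^j$ times a function which is real analytic in all the variables, including $a$ near $0$. Such error terms can therefore be differentiated. The homoclinic orbit will pass successively through points
\[
z_0\approx\frac1{\sqrt3},\qquad z_1\approx\frac{t_0}a,\qquad z_2\approx i,\qquad z_3\approx\frac{t_0}a,\qquad z_4\approx1.59\,i.
\]

{\bf Step 1: The map at distance of order $1/a$.} Let $P(Z)=Z^2-Z^3$. Since $\kappa^2p_\kappa(z)=P(\kappa z)-\kappa^2$, we have
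\[
F_\kappa(z)=\kappa^{-1}F_{P-\kappa^2}(\kappa z).
\]
For $P$ and real $t$, we have $N=t(1-t)/(2-3t)$ and
\[
D=t^4(6-20t+15t^2)(2-4t+3t^2).
\]
Where $D>0$, formula (\ref{EqConvex}) gives $F_P(t+iv)=h(t)+im(t)v+O(v^2)$, with
\begin{align*}
h(t)&=t-\frac N{2-N'}=\frac{t(4-15t+12t^2)}{6-20t+15t^2},\\
m(t)&=1-\frac{(N')^2-NN''}{N'(2-N')}=\frac{4(1-3t+3t^2)(1-t)(2-3t)}{(6-20t+15t^2)(2-4t+3t^2)}.
\end{align*}
The function $h$ vanishes at $t_0=(15-\sqrt{33})/24\approx0.38564$, where $D>0$. At this point
\[
h'(t_0)\approx-4.277,\qquad m(t_0)\approx1.2804,\qquad (tm)'(t_0)\approx6.507.
\]
We define
\[
\beta_0=\frac1{t_0m(t_0)}\approx2.025,\qquad S=\beta_0\Big(1-\frac{(tm)'(t_0)}{h'(t_0)}\Big)\approx5.106.
\]
If $z=t/a+iy$, then $\kappa z=t+ia(y+\beta t)+O(a^2)$. Also $\kappa^{-1}=a^{-1}(1-i\beta a+O(a^2))$. Hence, for $t$ near $t_0$ and bounded $y$ and $\beta$,
\begin{equation}\label{EqFar}
F_\kappa\Big(\frac ta+iy\Big)=\frac{h(t)}a+i\big(m(t)(y+\beta t)-\beta h(t)\big)+O(a).
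\end{equation}

{\bf Step 2: The first excursion of the unstable curve.} By (Q1), a small real interval around $1/\sqrt3$ is the diffeomorphic image of an arc of $W^u_{loc}$ under an iterate of $Q$. All the earlier images of this arc lie in a compact subset of $(0,1/\sqrt3)$. So for small $\kappa$, the same iterate of $F_\kappa$ maps an arc of $W^u_{loc}$ diffeomorphically onto an analytic graph $y=\psi(x,\kappa)$, with $x$ near $1/\sqrt3$. For real $\kappa$ we have $\psi=0$ by symmetry. Thus $\psi=O(a^2)$.

The functions $G$ and $D$ in (\ref{EqConcave}) are analytic near $(z,\kappa)=(1/\sqrt3,0)$. At this point $G>0$, $D=0$ and $\partial_xD\neq0$. Since $G$ is real when $z$ and $\kappa$ are real, $\Im G=O(a^2)$ on the graph. For $t$ near $t_0$, we solve
\[
-D\cdot(t-ax)=a\Re G
\]
along the graph. The implicit function theorem gives an analytic solution $x=1/\sqrt3+O(a)$. For $a>0$ the resulting point $z_0$ has $D<0$, and (\ref{EqConcave}) gives
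\[
z_1=F_\kappa(z_0)=\frac ta+i\,O(a).
\]
In particular, $t$ is a regular parameter on this arc of the unstable curve.

By (\ref{EqFar}), the point $z_2=F_\kappa(z_1)$ satisfies
\[
a\Re z_2=h(t)+O(a^2),\qquad \Im z_2=\beta\big(tm(t)-h(t)\big)+O(a).
\]
As $h'(t_0)\neq0$, it describes a graph $y=\Gamma(ax,\beta,a)$, where $\Gamma$ is analytic near $(0,\beta_0,0)$ and
\begin{equation}\label{EqGamma}
\Gamma(0,\beta,0)=\beta/\beta_0,\qquad \partial_1\Gamma(0,\beta_0,0)=-S.
\end{equation}
For $\beta$ near $\beta_0$, this graph passes close to $i$, with slope about $-Sa$.

{\bf Step 3: The map near $i$.} For $p_\kappa$ we have, near $z=i$,
\[
N=\frac12\Big(z-\frac1z\Big)+\frac\kappa4(z^2-3)+O(\kappa^2).
\]
So $N'$ has a simple zero $\zeta=i+a/2+O(a^2)$, at which
\[
N=i-a+O(a^2),\qquad N''=-i+2a+O(a^2),\qquad N'''=3+O(a).
\]
Write $z=\zeta+aX+ia^2Y$, with $X,Y$ real, and put $W=Y+2X+X^2$. Then
\begin{align*}
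N'&=-iaX+a^2(W+X^2/2)+O(a^3),\\
2\Re N'-|N'|^2&=2a^2W+O(a^3),\\
N\overline{N'}&=-aX+ia^2(W+X^2/2-X)+O(a^3).
\end{align*}
Near any $(X,Y)$ with $W>0$, and for small $a>0$, we therefore have $D>0$. The denominator in (\ref{EqConvex}) is real, and we obtain
\begin{equation}\label{EqNearI}
a\Re F_\kappa(z)=\frac X{2W}+O(a),\qquad \Im F_\kappa(z)=\frac12+\frac X{2W}\Big(1-\frac X2\Big)+O(a).
\end{equation}

{\bf Step 4: The fold.} We replace $\beta$ by a parameter $\nu$, defined by
\[
\Gamma(a\Re\zeta,\beta,a)-\Im\zeta=a^2\nu.
\]
By (\ref{EqGamma}) and the implicit function theorem, this determines $\beta=\beta_0+O(a)$ as an analytic function of $(\nu,a)$, with $\partial\beta/\partial\nu=a^2(\beta_0+O(a))$. In the coordinates of Step 3, the graph of Step 2 is $Y=\nu-SX+O(a)$. From now on we parametrise it by $X$. By (\ref{EqNearI}), the point $z_3=F_\kappa(z_2)$ satisfies
\[
a\Re z_3=g(X,\nu)+O(a),\qquad g(X,\nu)=\frac1{2(X+\nu/X+2-S)}.
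\]
Put
\[
X_*=\frac{S-2}2+\frac1{4t_0}\approx2.201,\qquad \nu_*=X_*^2.
\]
At $(X_*,\nu_*)$ we have
\begin{equation}\label{EqFold}
g=t_0,\qquad g_X=0,\qquad g_{XX}<0,\qquad g_\nu<0.
\end{equation}
The limiting value of $W$ there is $X_*/(2t_0)>0$, which justifies the use of (\ref{EqNearI}). The limiting value of $\Im z_3$ is
\[
y_3=\frac12+t_0\Big(1-\frac{X_*}2\Big)\approx0.461.
\]

{\bf Step 5: The return to the stable curve.} For $(X,\nu)$ near $(X_*,\nu_*)$, formula (\ref{EqFar}) applies to $z_3$. Let $z_4=F_\kappa(z_3)$. Then $a\Re z_4=h(g(X,\nu))+O(a)$. Also, $\Im z_4$ is analytic in $(X,\nu,a)$, and its value at $(X_*,\nu_*,0)$ is
\[
y_4=m(t_0)(y_3+\beta_0t_0)=1+m(t_0)y_3\approx1.590.
\]
Since $1<y_4<5/3$, property (Q2) shows that some iterate of $Q$ is a local diffeomorphism at $iy_4$ which takes the imaginary axis into $W^s_{loc}$. For small $\kappa$, the preimage of $W^s_{loc}$ under the same iterate of $F_\kappa$ is therefore, near $iy_4$, an analytic graph $x=\sigma(y,\kappa)$ with $\sigma(y,0)=0$. Consider
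\[
\Theta(X,\nu,a)=a\big(\Re z_4-\sigma(\Im z_4,\kappa)\big)=h(g(X,\nu))+O(a).
\]
By (\ref{EqFold}), at $(X_*,\nu_*,0)$ we have $\Theta=\Theta_X=0$, $\Theta_{XX}\neq0$ and $\Theta_\nu\neq0$. The implicit function theorem gives analytic functions $X(a)$ and $\nu(a)$ along which these four conditions continue to hold.

For fixed small $a>0$, and near this solution, $X$ is a regular parameter on the unstable curve, $\nu$ is a regular parameter of the family, and $\Theta$ is a non-vanishing multiple of the function $\tau$ in (\ref{EqTangency}). This proves 1), where $\beta(a)$ is the value of $\beta$ corresponding to $\nu(a)$.

{\bf Step 6: The Jacobians.} Let $z_j(a)$, $j\in\mathbb{Z}$, be the homoclinic orbit. We first show that the Jacobian is non-zero at $z_0,\ldots,z_3$ for all small $a>0$.

In the derivative of (\ref{EqConcave}), the term of order $D^{-2}$ has rank one. So $D^3\det DF_\kappa$ extends analytically from $\{D<0\}$ to a neighbourhood of $(1/\sqrt3,0)$. By (Q1), it does not vanish at this point, which deals with $z_0$. At $z_1$ and $z_3$, the Jacobian tends to $h'(t_0)m(t_0)\neq0$. At $z_2$, the limit map in (\ref{EqNearI}) is the composition of
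\[
(X,Y)\mapsto(X,t)=\Big(X,\frac X{2W}\Big)\quad\text{and}\quad(X,t)\mapsto\Big(t,\frac12+t\Big(1-\frac X2\Big)\Big).
\]
Both are local diffeomorphisms, because $X_*\neq0$ and $t_0\neq0$.

All the remaining points $z_j(a)$ are analytic in $a$ on one interval $[0,a_0)$, since all but finitely many of them lie on the local stable and unstable curves. At $a=0$ they lie in $(0,1/\sqrt3)$ or on the orbit of $iy_4$, where $\det DQ\neq0$ by (Q1) and (Q2). So each function $a\mapsto\det DF_\kappa(z_j(a))$ has at most countably many zeros. This proves 2).
\end{proof}

The decimal values above are evaluations of the displayed rational expressions at $t_0$. They are used only to check signs and the inequality $1<y_4<5/3$.

\subsection{The return maps}

Fix a small $a$ as in part 2) of Theorem \ref{TheoremTangency}. Put $\mu=\beta-\beta(a)$, and write $F_\mu$ for the corresponding map. Let
\[
\Sigma=[-3,3]^2,\qquad I=[-3,-1],\qquad H^0_c(\xi,\eta)=(\xi^2+c,0).
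\]

\begin{lemma}\label{LemmaReturn}
There is an integer $k$ with the following property. For every large $n$, there are an affine parametrisation $c\mapsto\mu$, with $\mu\to0$ uniformly on $I$ as $n\to\infty$, and local coordinates $(\xi,\eta)$ depending analytically on $c$, in which $H_{n,c}=F_\mu^{n+k}$ is defined on $\Sigma$ for all $c\in I$. Moreover:

1) $H_{n,c}\to H^0_c$ in $C^\infty(\Sigma\times I)$ as $n\to\infty$.

2) Each $H_{n,c}$ is an embedding of $\Sigma$.

3) For each neighbourhood of the saddle point $z=0$, the number of the first $n+k$ iterates of a point of $\Sigma$ lying outside it is bounded independently of $n$, $c$ and the point.
\end{lemma}

\begin{proof}
Straighten $W^u_{loc}$ and $W^s_{loc}$, and linearise the map on $W^u_{loc}$ by Koenigs' theorem. This gives analytic coordinates, depending analytically on $\mu$, in which
\[
F_\mu(u,s)=\big(2u(1+sA(u,s,\mu)),\ sB(u,s,\mu)\big),\qquad B(0,0,\mu)=0.
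\]
We orient $s$ so that $s>0$ above $W^u_{loc}$. We also let all the variables take complex values.

Let $\epsilon>0$ be small, let $|v|,|s|,|\mu|<\epsilon$, and let $(u_j,s_j)$ be the orbit of $(2^{-n}v,s)$. By induction on $j\leq n$,
\begin{equation}\label{EqPassage}
|s_j|\leq16^{-j}\epsilon,\qquad u_j=2^{j-n}v\prod_{l<j}\big(1+s_lA(u_l,s_l,\mu)\big),
\end{equation}
and the product is within $1/2$ of $1$. As $n\to\infty$, each factor converges uniformly to the corresponding factor for the orbit of $(0,s)$, and the tails of the products are uniformly close to $1$. Hence
\[
F_\mu^n(2^{-n}v,s)=\big(U_n(v,s,\mu),O(16^{-n})\big),\qquad U_n\to v\,e(s,\mu),
\]
where $e$ is holomorphic and $|e-1|\leq1/2$. By Cauchy's estimates, the derivatives of $U_n$ also converge on compact sets.

Choose points $(u_*,0)$ and $(0,s_*)=F_0^k(u_*,0)$ of the homoclinic orbit with $|u_*|,|s_*|<\epsilon/4$. The orbit does not land on the fixed point, since the Jacobian vanishes there. By Lemma \ref{LemmaLocal}, we can therefore assume that $s_*>0$. Write $F^k_\mu=(T_1,T_2)$ near $(u_*,0)$. By (\ref{EqTangency}), at $(u_*,0,0)$ we have $T_1=\partial_uT_1=0$, while $c_1=\partial_\mu T_1$ and $c_2=\frac12\partial_u^2T_1$ are non-zero. Put $e_*=e(s_*,0)$.

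The first coordinate of $F_\mu^{n+k}$ is $U_n(2^nT_1,T_2,\mu)$. At the point $(u_*,0)$ and for $\mu=2^{-n}\widetilde\mu$, it converges to $c_1e_*\widetilde\mu$, uniformly for $\widetilde\mu$ near $u_*/(c_1e_*)$. So there are real numbers $\mu_n$, with $2^n\mu_n\to u_*/(c_1e_*)$, for which it equals $u_*$. Substitute
\[
u=u_*+2^{-n}\xi,\qquad s=8^{-n}\eta,\qquad \mu=\mu_n+4^{-n}\omega.
\]
By Taylor's formula, $2^nT_1$ and $T_2$ differ from their values at $\xi=\eta=\omega=0$ by
\[
2^{-n}\big(c_1\omega+c_2\xi^2+c_3\xi+o(1)\big)\qquad\text{and}\qquad2^{-n}\big(c_4\xi+o(1)\big)
\]
respectively, for some real constants $c_3,c_4$. Consequently, in the coordinates $(\xi,\eta)$, the map $F_\mu^{n+k}$ converges to
\[
(\xi,\eta)\mapsto\big(e_*c_1\omega+e_*c_2\xi^2+c_5\xi,\ 0\big)
\]
for a real constant $c_5$. The convergence is uniform on compact subsets of $\mathbb{C}^3$, hence holds with all derivatives. Fixed real affine changes of $\xi$ and of $\omega$ turn the limit into $H^0_c$. This proves 1).

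By the choice of $a$, the map $F_0^k$ is a local diffeomorphism at $(u_*,0)$. The square $\Sigma$ shrinks to this point as $n\to\infty$. So for large $n$, the map $F_\mu^k$ embeds $\Sigma$ into $\{s>0\}$. By Lemma \ref{LemmaLocal}, each of the next $n$ steps is injective, has non-zero Jacobian and preserves $\{s>0\}$. This proves 2). Part 3) follows from (\ref{EqPassage}).
\end{proof}

The next lemma is a standard consequence of Theorem \ref{TheoremNewhouse}, compare \cite[Chapter 6]{palis-takens}. We include its short proof.

\begin{lemma}\label{LemmaHenon}
There is an open neighbourhood $\mathcal{N}$ of $H^0$ in $C^\infty(\Sigma\times I)$ with the following property. For every family of embeddings $H_c$ belonging to $\mathcal{N}$, there is an open subinterval of $I$ in which, for a dense set of $c$, the map $H_c$ has infinitely many attracting cycles in the interior of $\Sigma$.
\end{lemma}

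\begin{proof}
The map $H_c^0$ has the fixed point $(\xi_c,0)$, where $\xi_c=(1+\sqrt{1-4c})/2$, with eigenvalues $2\xi_c$ and $0$. Its local unstable curve is horizontal, and its local stable curve is $\xi=\xi_c$.

For $c=-2$, the preimages of $0$ under the branch $\xi\mapsto\sqrt{\xi+2}$ are non-zero and tend to $\xi_{-2}=2$. So an iterate of $H^0_c$ maps an arc of the local unstable curve diffeomorphically onto a horizontal segment around $\xi=0$. After two more iterations, the signed distance to the local stable curve is
\[
\tau(\xi,c)=(\xi^2+c)^2+c-\xi_c.
\]
At $(0,-2)$ we have $\tau=\tau_\xi=0$, $\tau_{\xi\xi}=-8$ and $\tau_c=-8/3$. The closure of this homoclinic orbit lies in the interior of $\Sigma$.

By the continuous dependence of the local invariant curves and the implicit function theorem, every nearby family has a non-degenerate homoclinic tangency at some $c$ near $-2$. Its Jacobian is close to $0$. If the family consists of embeddings, then Theorem \ref{TheoremNewhouse} applies.
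\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem \ref{TheoremMain}]
Fix $n$ so large that the family $H_{n,c}$ belongs to $\mathcal{N}$, and that a proportion at least $1-\theta$ of the $n+k$ steps of each return is spent in the disc $|z|<\theta/4$. Let $\kappa(c)$ be the corresponding parameter. Since $a$ is small, the roots of $p_{\kappa(c)}$ have modulus greater than $3/4$.

Let $K$ be the compact set of pairs $(z,c)$ visited during these $n+k$ steps, starting from $\Sigma\times I$. On $K$ we have $D\neq0$. We also have $\nabla f\neq0$ on $K$. Indeed, the Jacobian of $F_p$ vanishes at every non-degenerate minimum or saddle point of $f$, whereas $H_{n,c}$ is an embedding.

Embeddings of $\Sigma$ form a $C^1$ open set. Hence, if a family of maps is sufficiently $C^\infty$ close to $F_{\kappa(c)}$ near $K$, then its $(n+k)$-th iterate, written in the same coordinates, satisfies the assumptions of Lemma \ref{LemmaHenon}. We make three such perturbations, each so small that the saddle point stays within $\theta/8$ of $0$ and the roots stay outside $|z|\leq3/4$ in the original coordinate.

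{\bf Step 1: The degree.} Put $q_c(z)=p_{\kappa(c)}(z)(1-\epsilon z)^{d-3}$, with $\epsilon>0$ small. This polynomial has degree $d$, and $F_{q_c}\to F_{\kappa(c)}$ near $K$ as $\epsilon\to0$. Fix such an $\epsilon$.

{\bf Step 2: The hyperparameters.} Let $L_c$ be the leading coefficient of $q_c$. For $\lambda>0$, consider the monic polynomial $\widehat q_c(z)=\lambda^dq_c(z/\lambda)/L_c$. After conjugation by $z\mapsto\lambda z$, the step of New Q-Newton's method for $|\widehat q_c|^2$ with $j=0$ becomes
\begin{equation}\label{EqScaled}
z\mapsto z-\Big|\nabla^2f+\delta_0|L_c|^{-2\alpha}\lambda^{1+(2d-1)\alpha}\|\nabla f\|^{1+\alpha}Id\Big|^{-1}\nabla f,
\end{equation}
where $f=|q_c|^2$. For small $\lambda$ the matrix is invertible near $K$, so the method does select $j=0$. Since $\nabla f\neq0$ there, the map (\ref{EqScaled}) converges to $F_{q_c}$ with all derivatives as $\lambda\to0$. Fix a small $\lambda$ for which, in addition, the roots of $\widehat q_c$ lie in the open unit disc.

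{\bf Step 3: An open set of polynomials.} Let $\mathcal{B}$ be a small open ball around $0$ in the space of polynomials of degree less than $d$. For every $w\in\mathcal{B}$, Lemma \ref{LemmaHenon} applies to the family $c\mapsto\widehat q_c+w$.

An attracting cycle of the return map gives an attracting cycle of New Q-Newton's method. Its period exceeds $1$, because fixed points of the method are critical points of the cost function. Along this cycle the method selects $j=0$, and by the choice of $n$ the distance bound in part 3) holds strictly. We call attracting cycles with these two properties \emph{good}.

Thus, for every $w\in\mathcal{B}$, there is an open interval with rational end points in which a dense set of $c$ gives infinitely many good cycles. By Baire's theorem, one interval $I'$ serves a set of $w$ which is dense in some open ball $\mathcal{B}'\subset\mathcal{B}$. Therefore the polynomials with infinitely many good cycles are dense in the open set
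\[
\mathcal{U}_0=\{\widehat q_c+w:\ c\in I',\ w\in\mathcal{B}'\}.
\]
Good cycles persist under small changes of the polynomial. So for each $l\geq1$, the set $\mathcal{U}_l$ of $p\in\mathcal{U}_0$ having at least $l$ good cycles is open and dense in $\mathcal{U}_0$.

Let $\mathcal{U}$ be the set of $p\in\mathcal{U}_1$ for which $pp'$ has only simple zeros. It is open and dense in $\mathcal{U}_0$, and it satisfies 1). The dense $G_\delta$ subset $\mathcal{U}\cap\bigcap_l\mathcal{U}_l$ satisfies 2). Part 3) holds because the cycles are good.
\end{proof}

\section{Some further examples and Conclusions}

\subsection{Some further examples}

{\bf Example 1: An explicit cycle.} In higher degree, a single attracting cycle is easy to write down. Let $\delta_0=0$ and $p(z)=3z^5-5z^4+3z-3$, so that $p''=60z^2(z-1)$. Then $N(0)=-1$, $N(1)=1$ and $N'(0)=N'(1)=1$. By (\ref{EqConvex}), the map $F_p$ exchanges $0$ and $1$. Since $N'=1+O(z^2)$, we have $F_p(z)=1+O(|z|^2)$ near $0$. So the cycle $\{0,1\}$ is attracting.

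\medskip
{\bf Example 2: Random New Q-Newton's method.} A variant proposed in \cite{NQN} draws a new $\delta$ at every step. Suppose that the draws lie in a bounded interval $[-M,M]$. Take a cubic $p$ from our construction for which $F_p$ has an attracting cycle. Choose a small neighbourhood $V$ of the cycle such that $F_p(\overline V)\subset V$ and $\overline V$ contains no root. By (\ref{EqScaled}), once the roots are shrunk sufficiently, every step with $|\delta|\leq M$ maps the rescaled set $V$ into itself. Hence no sequence of draws leads from this set to a root. This is in contrast with suitable random damping of Newton's method, which finds a root almost surely \cite{sumi}.

\subsection{Conclusions and Future work}

The line search cannot be removed from the root finding theorem \cite[Theorem 3.5]{NQN} in any degree $d\geq3$, whatever the hyperparameters. In degree $2$ it can be removed when $\delta_0,\delta_1\geq0$. Without line search, the number of attracting cycles is not bounded in terms of the degree, and it can be infinite for a cubic. The cycles come from orbits which leave a saddle point and return to it, a behaviour that a descent condition rules out.

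{\bf Open questions:} We do not know whether the method is generally convergent in degree $2$ when $\delta_0<0$. We also do not know whether there is a single polynomial for which a set of initial points of positive measure has time averages converging to the Dirac mass at a saddle point of $|p|^2$. This would be the limiting case $\theta=0$ of part 3) of Theorem \ref{TheoremMain}.

\end{document}
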